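# The radius of convergence of a semi-smooth Newton method for constrained boundary control of the Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

De los Reyes and Kunisch proved that a semi-smooth Newton method for Dirichlet control of the stationary Navier-Stokes equations converges locally for each value of the penalty parameter $\gamma$. We show that this result cannot be made uniform in $\gamma$. The domain is any bounded planar Lipschitz domain whose control boundary contains a $C^2$ arc. Both velocity components are controlled and bounded from above, and the unconstrained problem is assumed to have a nondegenerate solution, for instance the fluid at rest. If the bound lies at least a small distance $\delta$ above the optimal control, the worst-case radius of convergence has exact order $\delta/\sqrt{\log\gamma}$. If the gap is smooth and vanishes at one interior point, the radius can decay arbitrarily fast along a sequence of parameters. Finally, for each large $\gamma$ there is a bound for which the method fails from every admissible initial guess in a ball independent of $\gamma$.

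*Key words:* Dirichlet boundary control, Navier-Stokes equations, semi-smooth Newton methods, radius of convergence, cycling

## 1 Introduction

When a control is sought in a Sobolev space, the multiplier of a pointwise bound is in general only a measure. A common remedy is to penalize the bound with a parameter $\gamma$, to solve the penalized problem by a semi-smooth Newton method, and to let $\gamma\to\infty$. One then needs to know how the region of convergence depends on $\gamma$.

For Dirichlet control of the Navier-Stokes equations this approach is due to de los Reyes and Kunisch [4]. Their Theorem 21 gives superlinear convergence in an unspecified neighborhood of the solution, for fixed $\gamma$. Their Table 1 reports six to eight iterations for $10\le\gamma\le10^{10}$, which suggests that a uniform result might hold.

Related problems have been studied from several sides. Under a maximum principle the method converges globally (cf. [5,6]). For obstacle and Signorini problems, Papadopoulos and Hintermüller [9] recently analyzed the growth of iteration counts under mesh refinement; this concerns the speed of a convergent iteration. Cycles are known for particular matrices [1,3], and divergence has been observed numerically for control problems with a small cost parameter [10]. These results do not say whether failure can occur arbitrarily close to the solution of a fixed control problem as $\gamma\to\infty$.

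We show that it can, for the algorithm of [4] near any nondegenerate solution of the unconstrained problem. It suffices to choose the bound. For bounds that are inactive with a small margin $\delta$, we prove that the radius of convergence is at least of order $\delta/\sqrt{\log\gamma}$, and that one bound attains this order for all large $\gamma$. Without a margin, no function of $\gamma$ is a lower bound for the radius, even for a smooth gap. With a bound depending on $\gamma$, the method can also fail from all nearby admissible controls. For the fluid at rest these include the exact solution of the constrained problem.

The constructions need a $C^2$ piece of control boundary and very large $\gamma$. They use both components of the control, as in the theory of [4]. They do not cover the one-component controls of its numerical examples.

The mechanism comes from combining incompressibility with the $\mathbf H^1$ tracking term of [4]. A multiplier in one component produces a logarithmic potential in that component and a multiple of its own primitive in the other. A small step in the bound for one component can therefore create a high peak in the other. We arrange two such steps so that they keep reactivating each other.

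Section 2 states the problem and computes the singular part of the linearized optimality system. Section 3 constructs cycles for a model on the half-plane. Section 4 transfers them to the Navier-Stokes problem and contains the main results.

## 2 Optimal control problem

### 2.1 Problem statement

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. The control boundary $\Gamma_1$ is a component of $\Gamma$ or an open arc with two distinct endpoints. It is assumed to contain a $C^2$ arc. Let $\mathbf H$ be the space of solenoidal fields in $\mathbf H^1(\Omega)$. Let $\mathbf V$ and $\mathbf Y$ be the subspaces of fields vanishing on $\Gamma$ and on $\Gamma\setminus\Gamma_1$, respectively. The traces of $\mathbf Y$ form the control space
$$\mathcal U=\Big\{u\in\mathbf H^{1/2}_{00}(\Gamma_1):\int_{\Gamma_1}u\cdot\vec n=0\Big\}.$$
We write $(\cdot,\cdot)$ for $L^2$ products and put $c(y,w,v)=((y\cdot\nabla)w,v)$. Inequalities between vectors are componentwise.

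Let $\nu,\alpha>0$, $f\in\mathbf L^2(\Omega)$, $z_d\in\mathbf H^1(\Omega)$, and let $g\in\mathbf H^{1/2}(\Gamma)$ have zero flux. The problem of [4] is
$$
\begin{cases}
\min\limits_{(y,u)\in\mathbf H\times\mathcal U}\ J(y,u)=\frac12\|y-z_d\|_{\mathbf H^1}^2+\frac\alpha2\|u\|^2_{\mathbf L^2(\Gamma_1)}\\
\nu(\nabla y,\nabla v)+c(y,y,v)=(f,v)\quad\text{for all }v\in\mathbf V,\\
y|_\Gamma=g+u,\qquad u\le b,
\end{cases}\tag{$\mathcal P$}
$$
where $u$ is extended by zero. In the regularized problem $(\mathcal P_\gamma)$ the bound is replaced by the cost $\frac\gamma2\|\max(0,u-b)\|^2_{\mathbf L^2(\Gamma_1)}$. We allow $b\in\mathbf L^2(\Gamma_1)$. This includes the class $\mathbf H^{1/2}_{00}(\Gamma_1)$ of [4] as well as constant bounds.

Put $X=\mathbf Y\times\mathbf V$, with the $\mathbf H^1\times\mathbf H^1$ norm $\|\cdot\|$, and $\tau(y,\lambda)=y|_{\Gamma_1}$. The Lagrangian without the bound is
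$$\mathcal L(y,\lambda)=J(y,(y-g)|_{\Gamma_1})+\nu(\nabla y,\nabla\lambda)+c(y,y,\lambda)-(f,\lambda).$$
We fix a stationary point $\bar x=(\bar y,\bar\lambda)$, with control $\bar u\in\mathcal U$, and set
$$\ell(w,v)=\nu(\nabla w,\nabla v)+c(\bar y,w,v)+c(w,\bar y,v),\qquad \mathbf Y_0=\{w\in\mathbf Y:\ell(w,\cdot)=0\text{ on }\mathbf V\}.$$
Throughout we assume that $\bar x$ is nondegenerate in the following sense.

**(A)** *We have $\nu>\sup_{v\in\mathbf V}|c(v,\bar y,v)|/\|\nabla v\|_{L^2}^2$, and the form $\|w\|^2_{\mathbf H^1}+\alpha\|w\|^2_{\mathbf L^2(\Gamma_1)}+2c(w,w,\bar\lambda)$ is coercive on $\mathbf Y_0$.*

These are the regularity condition of [4] and the usual second order condition. For the *fluid at rest*, meaning $f=g=z_d=0$ and $\bar x=0$, they hold for all $\nu$ and $\alpha$.

### 2.2 The algorithm

An active set is a pair $\mathcal S=(S_1,S_2)$ of subsets of $\Gamma_1$, one for each component, and $\chi_{\mathcal S}u=(\chi_{S_1}u_1,\chi_{S_2}u_2)$. Let
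$$A=\mathcal L''(\bar x):X\to X',\qquad A_{\mathcal S}=A+\gamma\tau^*\chi_{\mathcal S}\tau,\qquad \beta=b-\bar u,$$
and let $N:X\times X\to X'$ be the constant third derivative of $\mathcal L$.

We write the iterates of [4, Section 4] as $\bar x+x_n$ and put $u_n=\tau x_n$. Testing their linear system with elements of $X$ eliminates the pressures and the flux multiplier. The algorithm then reads
$$
\begin{aligned}
\mathcal A_n&=\{u_{n-1}>\beta\},\\
A_{\mathcal A_n}x_n&=\gamma\tau^*\chi_{\mathcal A_n}\beta+\tfrac12N(x_{n-1},x_{n-1})-N(x_{n-1},x_n).
\end{aligned}\tag{1}
$$

If $\beta\ge0$, then $\bar x$ solves the optimality system of $(\mathcal P_\gamma)$ for every $\gamma$. In this case the *radius of convergence* $r_\gamma(b)$ is the supremum of all $r$ such that (1) is well defined and $x_n\to0$ whenever $\|x_0\|<r$.

### 2.3 The linearized optimality system

Constants $C$ are independent of $\gamma$, $b$ and the active sets. We use the trace form of Trudinger's inequality,
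$$\int_{\Gamma_1}\exp\Big(\frac{|\tau x|^2}{C\|x\|^2}\Big)\le C\tag{2}$$
(cf. [2]; without the optimal constant it passes to Lipschitz domains by bi-Lipschitz charts). By Jensen's inequality, the mean of $|\tau x|$ over an arc of small length $l$ is at most $C\sqrt{\log(1/l)}\,\|x\|$. Hence
$$\|\tau x\|_{L^\infty}\le C\sqrt{\log(1/l)}\,\|x\|+l^\theta\|\tau x\|_{C^\theta}.\tag{3}$$

**Lemma 1** *The operators $A_{\mathcal S}$ are invertible, with $\|A_{\mathcal S}^{-1}\|\le C$. If $\mathcal K=\tau A^{-1}\tau^*$ and $q\in\mathbf L^2(\Gamma_1)$, then*
$$\|A^{-1}\tau^*q\|^2\le C(q,\mathcal Kq),\qquad \|A_{\mathcal S}^{-1}\gamma\tau^*\chi_{\mathcal S}q\|\le C\sqrt\gamma\,\|\chi_{\mathcal S}q\|_{L^2}.$$

**Proof.** By (A), $\ell$ is coercive on $\mathbf V$, so $\mathbf Y=\mathbf Y_0\oplus\mathbf V$. Consider $A_{\mathcal S}(y^0+y^1,\lambda)=G$ with $y^0\in\mathbf Y_0$ and $y^1\in\mathbf V$. Testing with $\{0\}\times\mathbf V$ determines $y^1$. Testing with $\mathbf Y_0\times\{0\}$ gives a coercive problem for $y^0$, and testing with $\mathbf V\times\{0\}$ then determines $\lambda$. The penalty occurs only in the second step, where it is nonnegative and does not involve $y^1$. For the two displayed estimates we have $y^1=0$ and $\|\lambda\|_{\mathbf H^1}\le C\|y^0\|_{\mathbf H^1}$, and we test with $(y^0,0)$. □

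For $G\in X'$ let $\|G\|_*$ be the least $M$ such that $|\langle G,x\rangle|\le Mr^{1/4}\|x\|$ whenever $x$ vanishes outside a disc of radius $r$. Then $\|G\|_{X'}\le C\|G\|_*$. Split $A=A^0+A^1$, where
$$\langle A^0(y,\lambda),(w,v)\rangle=(\nabla(y+\nu\lambda),\nabla w)+\nu(\nabla y,\nabla v).$$
Each convective term contains exactly one gradient. Hölder's inequality, the embeddings $W^{1,3/2}\subset L^6$ and $H^1\subset L^{12}$, and the trace embeddings $W^{1,3/2}\to L^2(\Gamma)$ and $H^1\to L^4(\Gamma)$ therefore give
$$\|\tau^*q\|_*\le C\|q\|_{L^2},\quad \|A^1x\|_*\le C\|x\|_{W^{1,3/2}},\quad\|N(x,x')\|_*\le C\|x\|\|x'\|.\tag{4}$$

**Lemma 2** *There is $\theta\in(0,\frac12)$ such that $\|\tau A^{-1}G\|_{C^\theta(\Gamma_1)}\le C\|G\|_*$.*

**Proof.** We use Widman's hole-filling technique [11]. Let $\|G\|_*=1$, $(y,\lambda)=A^{-1}G$ and $z=y+\nu\lambda$. Then $z=y$ on $\Gamma$. By Lemma 1 and (4),
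$$|(\nabla z,\nabla w)|\le Cr^{1/4}\|w\|_{\mathbf H^1}\tag{5}$$
for $w\in\mathbf Y$ supported in a disc of radius $r$.

Near a point of $\overline{\Gamma_1}$ write $\Omega$ as the region above a Lipschitz graph. Let $\Omega_r$ be its intersection with a centered coordinate rectangle of width $r$ and height a fixed large multiple of $r$. Put $\Phi(r)=\int_{\Omega_r}|\nabla z|^2$ and write $z=\nabla^\perp\psi$ in $\Omega_r$.

Suppose first that the rectangle does not meet $\Gamma\setminus\Gamma_1$. On $\Omega_r\setminus\Omega_{r/2}$, Poincaré's inequality gives an affine function $\psi_0$ with
$$\int_{\Omega_r\setminus\Omega_{r/2}}\big(r^{-4}|\psi-\psi_0|^2+r^{-2}|\nabla(\psi-\psi_0)|^2\big)\le C\big(\Phi(r)-\Phi(r/2)\big).$$
If instead the center is an endpoint of $\Gamma_1$, then $\psi$ is constant and $\nabla\psi=0$ on the adjacent part of $\Gamma\setminus\Gamma_1$. The same inequality holds with $\psi_0$ equal to this constant.

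Let $\varphi$ be a standard cutoff for the rectangle, equal to one on $\Omega_{r/2}$. In both cases $w=\nabla^\perp(\varphi(\psi-\psi_0))$ lies in $\mathbf Y$, and (5) yields
$$\Phi(r/2)\le C\big(\Phi(r)-\Phi(r/2)\big)+Cr^{1/4}.$$
Iteration gives $\Phi(r')\le C(r'/r)^{2\theta}(\Phi(r)+r^{2\theta})$ for $r'\le r$ and some $\theta>0$. We apply this first at the endpoints. At any other point we apply it starting from a radius comparable to the distance to the endpoints, or from a fixed radius if that is smaller. Thus $\Phi(r)\le Cr^{2\theta}$ uniformly on $\overline{\Gamma_1}$.

By the trace and Poincaré inequalities, the mean oscillation of $z$ on arcs of length $r$ is at most $Cr^\theta$. Campanato's criterion concludes the proof. □

We next identify the singular part of $\mathcal K$. Identify $\mathbb R^2$ with $\mathbb C$. Parametrize the $C^2$ arc by arc length as $\zeta(s)$, with $\Omega$ on the left, and identify $s$ with $\zeta(s)$. Fix a disc $D$ about $\zeta(0)$ so small that $D\cap\Gamma$ is a subarc of length less than $1/2$. We also require that, for each $\zeta(t)\in D$, the set $D\cap\Omega$ lies in the sector of opening $3\pi/2$ about the inner normal at $\zeta(t)$. Fix $\omega\in C_c^\infty(D)$ with $0\le\omega\le1$ and $\omega=1$ near a subarc $I=[-s_0,s_0]$. Define
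$$Vq(s)=\frac2{3\pi}\int\log\frac1{|s-t|}\,q(t)\,dt,\qquad Tq(s)=\frac16\int\operatorname{sgn}(s-t)\,q(t)\,dt,$$
$$K(q_1,q_2)=(Vq_1+Tq_2,\ Vq_2-Tq_1).\tag{6}$$
This combination of a logarithm and a sign is familiar from the point load on an elastic half-plane (cf. [7], Chapter 2).

**Lemma 3** *Let $q$ be bounded and supported in a subinterval of $I$ of length $2\varepsilon$. Then*
$$\|(\mathcal K-\omega K)q\|_{C^\theta(\Gamma_1)}\le C\|q\|_{L^1},\qquad \|(\mathcal K-\omega K)q\|_{L^2(\Gamma_1)}\le C\Big(\Big|\int q\Big|+\varepsilon^\theta\|q\|_{L^1}\Big).$$

**Proof.** For $d\in\mathbb C$ put
$$W=-\frac d{6\pi}\log\frac zi-\frac d{2\pi}\overline{\log\frac zi}+\frac{\bar d}{6\pi}\Big(\frac z{\bar z}-1\Big),\qquad p=\frac2{3\pi}\operatorname{Re}\frac dz .$$
Then
$$\partial_zW=\frac1{6\pi}\Big(\frac{\bar d}{\bar z}-\frac dz\Big),\qquad\partial_{\bar z}W=-\frac d{2\pi\bar z}-\frac{\bar dz}{6\pi\bar z^2}.$$
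It follows that $\operatorname{div}W=2\operatorname{Re}\partial_zW=0$ and $\Delta W=2\partial_{\bar z}p=\nabla p$. The traction $\partial_nW-p\vec n$ vanishes on $\mathbb R\setminus\{0\}$. On the semicircle $z=re^{i\phi}$, $0<\phi<\pi$, with normal pointing to the origin, it equals $(3d+\bar de^{2i\phi})/(3\pi r)$ and has integral $d$. On the real axis,
$$W(s)=d\Big(\frac2{3\pi}\log\frac1{|s|}-\frac i6\operatorname{sgn}s\Big).$$
This is the kernel of (6), and it commutes with rotations of $d$.

For $t\in I$, move this solution rigidly to the tangent half-plane at $\zeta(t)$, so that the resulting force is $q(t)$. Let $\Psi$ be its stream function vanishing at $\zeta(t)$, and put $W_t=\nabla^\perp(\omega\Psi)$ and $p_t=\omega p$. In the moved coordinates, $\zeta(s)$ is the point $(s-t)m(s,t)$, where $m\in C^1$ and $m(t,t)=1$. The normal there is $-i+O(|s-t|)$. Since $\nabla W$ and $p$ are homogeneous of degree $-1$, the traction on $\Gamma\setminus\{\zeta(t)\}$ is bounded. Thus, for all smooth $w$,
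$$(\nabla W_t,\nabla w)-(p_t,\operatorname{div}w)=q(t)\cdot w(\zeta(t))+(f_t,w)+(g_t,w)_{\Gamma_1},\tag{7}$$
with $|f_t|+|g_t|\le C|q(t)|$. The trace of $W_t$ differs from $\omega$ times the kernel of (6), applied to $q(t)$, by terms involving $\log m$, $m/\bar m-1$ and $\Psi\nabla^\perp\omega$. Their Lipschitz norm in $s$ is at most $C|q(t)|$.

Put $W_q=\int W_t\,dt$. Its gradient and the integrated pressure grow at most logarithmically near $\Gamma$. So $W_q\in\mathbf Y$, and the integrated identity (7) extends to $w\in\mathbf H^1(\Omega)$. Moreover $\|W_q\|_{W^{1,3/2}}\le C\|q\|_{L^1}$. By (4),
$$A(W_q,0)=\tau^*q+G_q,\qquad \|G_q\|_*\le C\|q\|_{L^1}.$$
Hence $\mathcal Kq=W_q|_{\Gamma_1}-\tau A^{-1}G_q$, and Lemma 2 gives the first estimate.

Both $\mathcal K$ and $K$ are symmetric, so $((\mathcal K-\omega K)q,\varphi)=(q,\mathcal K\varphi-K(\omega\varphi))$. By Lemma 2 and (6), the last function has $C^\theta(I)$ norm at most $C\|\varphi\|_{L^2}$. This gives the second estimate. □

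## 3 A model problem on the half-plane

In this section all constants are absolute.

### 3.1 Two scalar problems

Let $R$ be small and $\gamma R\ge1$. Let $S\subset[-R,R]$ be an interval of length at least $R/2$, or a *ring* $\{r<|s|<R\}$ with $\gamma r\ge1$ and $R\ge4r$. The logarithmic kernel is positive definite on such sets (cf. [8], Chapter I). With $V_\gamma=\gamma^{-1}+V$, there are therefore unique densities $e=e_S$ and, for a ring, $o=o_S$, supported on $S$, such that
$$V_\gamma e=1,\qquad V_\gamma o=\operatorname{sgn}s\qquad\text{on }S.$$
They are bounded, and $o$ is odd. We regard $Ve$ and $Vo$ as continuous functions on $\mathbb C$, and put $\Lambda=\log(1/R)$.

**Lemma 4** *(a) We have $Ve\le1$ everywhere, $Ve\ge1-C/\Lambda$ for $|z|\le2R$, and*
$$\int e=\frac{3\pi}{2(\Lambda+O(1))},\qquad e\ge\frac1{CR\Lambda}\ \text{ on }S.$$
*(b) For a ring, $|Vo|\le1$ everywhere, and*
$$o\ge\frac\Lambda Ce\ \text{ on }(r,R),\qquad\int_r^Ro=\frac3\pi\log\frac Rr+O(1).$$

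**Proof.** Since $-\Delta Vq=\frac43q\,ds$, we use the operator $\mathcal Rw=-\Delta w+\frac43\gamma\chi_Sw\,ds$. It satisfies the comparison principle for continuous functions, because $\mathcal Rw\ge0$ makes $w$ superharmonic on $\{w<0\}$.

(a) Let $Q=\int e=(e,V_\gamma e)>0$ and $w=1-Ve$. Then $\mathcal Rw=0$ and $w\to\infty$ at infinity. Hence $w\ge0$, and $e=\gamma w\ge0$ on $S$. For $\rho=\chi_S/|S|$ we have
$$1=(\rho,V_\gamma e)^2\le Q\,(\rho,V_\gamma\rho)\le\tfrac2{3\pi}Q(\Lambda+C).$$
On the other hand, $1\ge Ve\ge\frac2{3\pi}Q(\Lambda-\log3)$ for $|z|\le2R$. This proves the assertions on $Q$ and $Ve$.

For $|z|=3R$ we have $w(z)\ge Ve(0)-Ve(z)\ge\frac2{3\pi}Q\log2$. The function $\varphi=|\operatorname{Im}z|+3/(2\gamma)$ satisfies $\mathcal R\varphi\le0$. Comparison in $|z|<3R$ gives $w\ge Q\varphi/(CR)$, so $e\ge Q/(CR)$.

(b) In the right half-plane, $\tilde w=1-Vo$ solves $\mathcal R\tilde w=0$. It equals one on the imaginary axis and at infinity. Thus $\tilde w\ge0$, and $o=\gamma\tilde w\ge0$ on $(r,R)$. Oddness then gives $0\le Vo\le1$ in this half-plane and $|Vo|\le1$ in $\mathbb C$. Harnack's inequality in $\{|z|>R\}\cup\{\infty\}$ shows that $\tilde w\ge1/3$ on $|z|=2R$. Comparison in the right half of the disc $|z|<2R$ gives $\tilde w\ge\Lambda w/C$. This is the lower bound for $o$.

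For an interval $J\subset(r,R)$ let $\rho_J(s)=\chi_J(|s|)/s$. Then
$$\int_r^Ro\,V_\gamma\rho_J=\int_J\frac{dt}t,\qquad V\rho_J(s)=\frac2{3\pi}\int_J\log\Big|\frac{s+t}{s-t}\Big|\frac{dt}t\ge0\quad(s>0).$$
For $J=(t_0,4t_0)$ we have $V\rho_J\ge1/C$ on $J$, so $\int_Jo\le C$. For $J=(r,R)$, the identity $\int_0^\infty\log|\frac{1+t}{1-t}|\frac{dt}t=\frac{\pi^2}2$ and $\gamma r\ge1$ give
$$|V_\gamma\rho_J(s)-\pi/3|\le C(r/s+s/R)\qquad\text{on }(r,R).$$
The integral of this error against $o$ is bounded, by summation over intervals $(t_0,4t_0)$. □

### 3.2 Cycles

Let $\eta>0$ and $\varepsilon>0$ be small, and let
$$L=\log\frac1\varepsilon,\qquad h=\frac\pi{\eta L},\qquad\varepsilon^{-1-2\eta}\le\gamma\le\varepsilon^{-1-3\eta}.\tag{8}$$
We use an interval and two rings:
$$P=\{|s|<\varepsilon^{1+2\eta}\},\quad E=\{\varepsilon^{1+2\eta}<|s|<\varepsilon^{1+\eta}\},\quad F=\{\varepsilon^{1+\eta}<|s|<\varepsilon\}.$$
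The *wells* are $E$ for the first component, and $P$ and $F$ for the second. For $\sigma=\pm1$ define the *profile* $B$ on the wells by
$$B_2=2\ \text{ on }P,\qquad B_1=\sigma+3h\operatorname{sgn}s\ \text{ on }E,\qquad B_2=1-2\sigma h\operatorname{sgn}s\ \text{ on }F.$$
Outside its wells, each component of $B$ equals $6$ for $|s|\le\varepsilon^{1/10}$ and $1/2$ on the rest of $\Gamma_1$. Let $E'$ and $F'$ be the halves of $E$ and $F$ on which $B_1$ and $B_2$, respectively, take the lower value.

Given an active set $\mathcal S$ and $\xi\in\mathbb R^2$, the model Newton step is
$$q=\gamma\chi_{\mathcal S}(B-U),\qquad U=Kq+\xi.\tag{9}$$
The constant $\xi$ will account for the regular part of the true problem. Table 1 describes the solution approximately. In the column for $q_i$, the symbols $e$ and $\hat o$ stand for $e_{S_i}$ and $h\,o_{S_i}$.

Table 1. A cycle of length three ($\sigma=1$), and a cycle of length four entered from the empty set ($\sigma=-1$).

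| $\sigma$ | $\mathcal S$ | $q_1$ | $q_2$ | $U_2$ on $P$ | $U_1$ on $E$ | $U_2$ on $F$ | $\mathcal S^+$ |
|---|---|---|---|---|---|---|---|
| $1$ | $(\emptyset,F)$ | $0$ | $e-2\hat o$ | $1$ | $2$ | $1$ | $(E,F')$ |
| $1$ | $(E,F')$ | $e+3\hat o$ | $e$ | $4$ | $1$ | $1$ | $(E',P)$ |
| $1$ | $(E',P)$ | $e$ | $2e$ | $2$ | $1$ | $2$ | $(\emptyset,F)$ |
| $-1$ | $(\emptyset,\emptyset)$ | $0$ | $0$ | $0$ | $0$ | $0$ | $(E,\emptyset)$ |
| $-1$ | $(E,\emptyset)$ | $-e+3\hat o$ | $0$ | $3$ | $-1$ | $0$ | $(E',P)$ |
| $-1$ | $(E',P)$ | $-e$ | $2e$ | $2$ | $-1$ | $2$ | $(E',F)$ |
| $-1$ | $(E',F)$ | $e$ | $e+2\hat o$ | $1$ | $-1$ | $1$ | $(\emptyset,F')$ |
| $-1$ | $(\emptyset,F')$ | $0$ | $e$ | $1$ | $0$ | $1$ | $(E,\emptyset)$ |

**Lemma 5** *Let $\eta$ be sufficiently small, and $\varepsilon$ sufficiently small depending on $\eta$. For each row of Table 1 and $|\xi|\le1/100$, problem (9) has a bounded solution $q$, affine in $\xi$, with the following properties.*

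*(i) On the wells, $U$ is within $1/20$ of the tabulated values, $\{U>B\}=\mathcal S^+$, and $|U-B|\ge2\varepsilon^{4\eta}$.*

*(ii) $|(Kq)_i|\le11/2$ for $|s|\le1/2$, and $|(Kq)_i|\le1/4$ for $\varepsilon^{1/10}\le|s|\le1/2$.*

*(iii) $\|q\|_{L^1}\le C$, $|\int q|\le C/L$ and $(q,Kq)\le Ch$.*

**Proof.** We may assume $h\le\eta$. For each of the sets concerned, Lemma 4 gives
$$1-3\eta\le Ve\le1\ \text{ on }[-\varepsilon,\varepsilon],\qquad|Te|\le C/L\le C\eta h.\tag{10}$$
For the two rings it gives
$$|V\hat o|\le h,\qquad|\hat o|\ge\frac e{C\eta},\qquad T\hat o(s)=-\frac13\int_{|s|}^\infty\hat o.\tag{11}$$
In particular, $T\hat o$ is a constant $-1+O(h)$ in the hole of the ring and vanishes beyond the ring. On the ring it lies between these two values.

We seek $q_i=\kappa_ie+k_i\hat o$, omitting $k_i$ unless $S_i$ is a ring, and taking $q_i=0$ if $S_i=\emptyset$. The sets $P,E,F$ are disjoint and concentric. So for $j\ne i$ the function $Tq_j$ is constant on each interval of $S_i$. Thus (9) reduces to at most three linear equations for the coefficients:
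$$\kappa_1+k_1h\operatorname{sgn}s=B_1-\xi_1-Tq_2\ \text{ on }S_1,\qquad\kappa_2+k_2h\operatorname{sgn}s=B_2-\xi_2+Tq_1\ \text{ on }S_2.$$
On a ring, separate the even and odd parts and divide the latter by $h$. By (10) and (11), the resulting matrix is an $O(\eta)$ perturbation of the identity, with one exception. In the seventh row the first equation reads, up to such a perturbation, $\kappa_1-k_2=-1-\xi_1$, and the unperturbed matrix is unit triangular.

Hence the system is uniquely solvable, and the coefficients are within $|\xi|+C\eta$ of those in the table. Substitution in (6) gives the tabulated values of $U$ within $2|\xi|+C\eta\le1/20$.

To find the sign of $B-U$ we distinguish three cases.

*On $S_i$.* Here $B_i-U_i=q_i/\gamma$. If $S_i$ is an interval, $q_i$ has the sign of $\kappa_i$. If $S_i$ is a ring, the odd term dominates by (11), so $q_i$ is negative exactly on the lower half. In both cases $|q_i|\ge e/2$, and Lemma 4 gives
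$$|B_i-U_i|\ge\frac1{C\gamma\varepsilon L}\ge2\varepsilon^{4\eta}.$$

*On the upper half of a ring whose lower half is $S_i$.* On the whole ring, $Ve_{S_i}=1+O(1/L)$, and $Tq_j$ has oscillation $O(1/L)$. Also $B_i-U_i=\kappa_i(1-Ve_{S_i})=O(1/L)$ on $S_i$. On the upper half we therefore have $B_i-U_i\ge4h-C/L\ge h$.

*On a well that does not meet $\mathcal S$.* The values of $B$ on $P,E,F$ are $2,\sigma,1$, up to $3h$. The tabulated value of $U$ differs from the corresponding number by at least one, which decides the sign.

These three rules give the last column of the table and prove (i).

For $|s|\le1/2$ we have $0\le Ve\le1$. If also $|s|\ge\varepsilon^{1/10}$, then $Ve\le1/9$ and $T\hat o=0$. Since $|\kappa_i|\le2.1$ and $|k_i|\le3.1$, (ii) follows. The first two bounds in (iii) follow from Lemma 4 and the oddness of $\hat o$. Finally, $(q,Kq)\le(q,B-\xi)\le C/L+Ch$, again by oddness. □

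## 4 Radius of convergence of the semi-smooth Newton method

### 4.1 Main results

There are positive constants $a_0$, $\gamma_0$ and $C$, depending only on the data of Section 2.1 other than $b$ and on $\bar x$, for which the following theorems hold. They are proved in Section 4.3. Recall that $\beta=b-\bar u$. Smooth means infinitely differentiable with respect to arc length.

**Theorem 6** *Let (A) hold and $0<\delta\le a_0/2$.*

*(i) If $\beta\ge\delta$, then for all $\gamma\ge\gamma_0$,*
$$r_\gamma(b)\ge\frac{\delta}{C\sqrt{\log\gamma}}.$$

*(ii) There is a bound $b\in\mathbf L^2(\Gamma_1)$, with $\delta\le\beta\le12\delta$ and $\beta$ smooth except at one point, such that for all $\gamma\ge\gamma_0$,*
$$r_\gamma(b)\le\frac{C\delta}{\sqrt{\log\gamma}}.$$

The next two results concern bounds in the class used in [4].

**Theorem 7** *Let (A) hold, and let $\gamma_j\to\infty$ and $\rho_j>0$ be arbitrary sequences. There is $b\in\mathbf H^{1/2}_{00}(\Gamma_1)$, with $\beta$ smooth and positive on $\Gamma_1$ except for a zero at one point, such that*
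$$0<r_{\gamma_j}(b)\le\rho_j\qquad\text{for infinitely many }j.$$

For the fluid at rest, zero is the unique global solution of $(\mathcal P)$ and of every $(\mathcal P_\gamma)$ in these two theorems. The hypotheses on the solution in [4, Theorem 21] then hold uniformly in $\gamma$.

**Theorem 8** *Let (A) hold, $0<a\le a_0$ and $\gamma\ge\gamma_0$. There is $b\in\mathbf H^{1/2}_{00}(\Gamma_1)$, depending on $a$ and $\gamma$, with $\beta$ smooth and $-2a\le\beta\le6a$, with the following property. Suppose that $\|x_0\|\le a$, and that the initial control is admissible ($u_0\le\beta$) or equals $\bar u$ ($u_0=0$). Then (1) is well defined and*
$$\|u_{n+1}-u_n\|_{L^\infty}\ge\frac a2,\qquad\|x_{n+1}-x_n\|\ge\frac a{C\sqrt{\log\gamma}}\qquad\text{for all }n\ge1.\tag{12}$$
*The ball $\|x_0\|\le a$ contains initial guesses with admissible control. For the fluid at rest it contains every global solution of $(\mathcal P)$ and of $(\mathcal P_\gamma)$, with its adjoint state.*

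### 4.2 Persistence of the cycles

Fix $\eta\le\theta/7$ as in Lemma 5. From now on constants may depend on $\eta$, and (8) is assumed. The profile may be centered at any point of $[-s_0/2,s_0/2]$. All estimates are uniform in the center, which we denote by $0$ in the proofs.

**Lemma 9** *There is $\delta_0>0$ such that the following holds for small $\varepsilon$ and each row of Table 1. If $\|G\|_*\le\delta_0$, then*
$$x=A_{\mathcal S}^{-1}(\gamma\tau^*\chi_{\mathcal S}B+G),\qquad u=\tau x,$$
*satisfy*
$$\{u>B\}=\mathcal S^+,\qquad|u_i-B_i|\ge\varepsilon^{4\eta}\ \text{ a.e. on }\Gamma_1,\qquad\|x\|\le C(L^{-1/2}+\|G\|_*).$$
*On the wells, $u$ is within $1/10$ of the tabulated values of $U$.*

**Proof.** For $|\xi|\le1/100$ take $q$ from Lemma 5, and put $\hat x=A^{-1}(\tau^*q+G)$. Then
$$\hat u:=\tau\hat x=\omega Kq+\varrho,\qquad\varrho=(\mathcal K-\omega K)q+\tau A^{-1}G.$$
By Lemmas 3 and 5, the first term of $\varrho$ is bounded in $C^\theta$ and is $O(1/L)$ in $L^2$. It therefore tends to zero uniformly as $\varepsilon\to0$. By Lemma 2, the second term has $C^\theta$ norm at most $C\delta_0$. Thus, for small $\delta_0$ and $\varepsilon$,
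$$\|\varrho\|_{L^\infty}\le1/100,\qquad\|\varrho\|_{C^\theta}\le C.$$
The affine map $\xi\mapsto\varrho(0)$ sends the disc $|\xi|\le1/100$ into itself. We choose $\xi$ to be a fixed point. Then $|\hat u-U|\le C\varepsilon^\theta$ on $[-\varepsilon,\varepsilon]$.

By (9),
$$A_{\mathcal S}(x-\hat x)=\gamma\tau^*\chi_{\mathcal S}(U-\hat u),\qquad A(x-\hat x)=\gamma\tau^*\chi_{\mathcal S}(U-u).$$
The first identity and Lemma 1 give
$$\|x-\hat x\|\le C\sqrt{\gamma\varepsilon}\,\varepsilon^\theta\le C\varepsilon^{11\eta/2}.$$
The second identity and Lemma 2 then give $\|u-\hat u\|_{C^\theta}\le C\gamma$. Inequality (3) with $l=\varepsilon^{3/\theta}$ yields $\|u-\hat u\|_{L^\infty}\le\varepsilon^{5\eta}$. The pointwise assertions now follow from Lemma 5(i) on the wells, and from Lemma 5(ii) and the bound on $\varrho$ elsewhere.

Finally, Lemmas 3 and 5 give
$$(q,\mathcal Kq)\le(q,Kq)+C\Big(\Big|\int q\Big|+\varepsilon^\theta\Big)\le\frac CL.$$
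Lemma 1 bounds $\|\hat x\|$, and hence $\|x\|$, as claimed. □

We say that $\beta$ is of *type $(\sigma,a,Z)$* if $\beta\ge-2a$ on $\Gamma_1$, the set $Z\subset\Gamma_1$ has measure at most $2\varepsilon^8$, and outside $Z$ we have
$$\beta=aB\ \text{ on the wells},\qquad\beta\ge aB\ \text{ elsewhere}.$$
The set $Z$ allows us to smooth the profile.

**Lemma 10** *Let $a_0$ and $\varepsilon$ be small, $0<a\le a_0$, and let $\beta$ be of type $(\sigma,a,Z)$. Suppose that $\|x_0\|\le a$ and that, outside $Z$, $\mathcal A_1$ agrees with a set listed for $\sigma$ in Table 1. Then (1) is well defined, $\|x_n\|\le a/2$ for $n\ge1$, the active sets follow Table 1 outside $Z$, and (12) holds.*

**Proof.** Suppose that $\|x_{n-1}\|\le a$ and $\mathcal A_n=\mathcal S$ outside $Z$. By Lemma 1, the operator $A_{\mathcal A_n}+N(x_{n-1},\cdot)$ is invertible for small $a_0$. So $x_n$ exists, and $A_{\mathcal S}x_n=a\gamma\tau^*\chi_{\mathcal S}B+G_n$, where
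$$G_n=\tfrac12N(x_{n-1},x_{n-1})-N(x_{n-1},x_n)+\gamma\tau^*\big[\chi_{\mathcal A_n}(\beta-u_n)-\chi_{\mathcal S}(aB-u_n)\big].$$
The bracket vanishes outside $Z$. Since $-2a\le\beta<u_{n-1}$ on $\mathcal A_n$, it is bounded by $C(a+|u_{n-1}|+|u_n|)$. We have $\gamma|Z|^{1/4}\le\varepsilon^{1/2}$. Hence (4) and the trace embedding into $L^4$ give
$$\|G_n\|_*\le C(a+\varepsilon^{1/2})(a+\|x_n\|).$$
By linearity, Lemma 9 with $G=0$ and Lemma 1 give $\|x_n\|\le CaL^{-1/2}+C\|G_n\|_*$. For small $a_0$ and $\varepsilon$, these two inequalities imply $\|x_n\|\le a/2$ and $\|G_n\|_*\le\delta_0a$. Lemma 9 now applies to $x_n/a$. It shows that $\mathcal A_{n+1}=\mathcal S^+$ outside $Z$, which completes the induction.

The tabulated values of $U$ for $\mathcal S$ and for $\mathcal S^+$ differ by at least one on some well. Thus $|u_{n+1}-u_n|\ge4a/5$ on an arc of length at least $\varepsilon^2$. This gives the first estimate in (12). The second follows from (2), since $L$ is comparable to $\log\gamma$. □

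In particular, let $\sigma=1$ and $\mathcal S=(\emptyset,F)$. By Lemma 9, the point $x_0=aA_{\mathcal S}^{-1}\gamma\tau^*\chi_{\mathcal S}B$ satisfies the hypotheses of Lemma 10. Therefore
$$r_\gamma(b)\le CaL^{-1/2}\le a\qquad\text{if }\beta\ge0\text{ is of type }(1,a,Z).\tag{13}$$

### 4.3 Proofs of the main results

**Proof of Theorem 6.** (i) If $\beta\ge0$, then $0\le\beta<u_{n-1}$ on $\mathcal A_n$. For small $\|x_{n-1}\|$, equation (1) and Lemma 1 give
$$\|x_n\|\le C\big(\|x_{n-1}\|+\gamma|\mathcal A_n|^{1/4}\big)\|x_{n-1}\|,\tag{14}$$
where $|\mathcal A_n|$ is the sum of the measures of the two active sets. If $\beta\ge\delta$, then (2) gives
$$|\mathcal A_n|\le C\exp\big(-\delta^2/(C\|x_{n-1}\|^2)\big).$$
This is at most $C\gamma^{-8}$ when $\|x_{n-1}\|\le\delta/(C'\sqrt{\log\gamma})$ with $C'$ large. For $\gamma\ge\gamma_0$, (14) then yields $\|x_n\|\le\frac12\|x_{n-1}\|$.

(ii) Let $a=2\delta$ and $\varepsilon_{k+1}=\varepsilon_k^{(1+3\eta)/(1+2\eta)}$. The ranges (8) for these values of $\varepsilon$ cover a half-line. For small $\varepsilon_1$, the interval $[-s_0/2,s_0/2]$ contains disjoint intervals of radii $\varepsilon_k^{1/10}$ whose centers converge.

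At the $k$-th center place the profile with $\sigma=1$ and $\varepsilon=\varepsilon_k$. Let $\beta$ be $a$ times this profile on its wells, and $6a$ outside all wells. Smooth the jumps of the $k$-th profile on a set $Z_k$ of measure at most $\varepsilon_k^8$, keeping $a/2\le\beta\le6a$. For each $k$, the resulting $\beta$ is of type $(1,a,Z_k)$ with respect to the $k$-th profile. Now apply (13). □

**Proof of Theorem 7.** Pass to a subsequence, indexed by $k$, such that $\varepsilon_k=\gamma_k^{-1/(1+2\eta)}$ is small and $\varepsilon_{k+1}\le\varepsilon_k^9$. Choose a smooth $\beta^0$ that vanishes to infinite order at $s=0$ and at the endpoints of $\Gamma_1$, and is positive elsewhere. Let
$$\varphi_k(s)=\varphi(s/\varepsilon_k-4),$$
where $\varphi\in C_c^\infty(-2,2)$, $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. The supports of the $\varphi_k$ are disjoint.

Let $\tilde B^k$ be the profile with $\sigma=1$, $\varepsilon=\varepsilon_k$ and center $4\varepsilon_k$, smoothed on a set of measure at most $\varepsilon_k^9$ with values in $[1/2,6]$. Let $Z_k$ consist of this set and of all points within arc length $6\varepsilon_k^9$ of $0$ or of an endpoint. Then $|Z_k|\le\varepsilon_k^8$, and $Z_k$ contains the supports of all $\varphi_j$ with $j>k$.

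Choose $a_k>0$ recursively, so small that
$$a_k\le\rho_k,\qquad12a_k\le a_{k-1},\qquad6a_k\le\beta^0\ \text{ outside }Z_k,\qquad\|a_k\varphi_k\tilde B^k\|_{C^k}\le2^{-k},$$
and put
$$\beta=\beta^0+\sum_{k\ge1}\varphi_k\,(a_k\tilde B^k-\beta^0).$$
Since $\beta^0$ is flat at zero, $\|\varphi_k\beta^0\|_{C^m}\le C_m\varepsilon_k$ for each $m$. So the series converges in every $C^m$. The function $\beta$ is smooth and vanishes at the endpoints, hence $b\in\mathbf H^{1/2}_{00}(\Gamma_1)$. It is positive on $\Gamma_1$ except at $s=0$.

Outside $Z_k$, $\beta$ equals $a_k$ times the $k$-th profile on its wells and is at least $6a_k$ elsewhere. By (13), $r_{\gamma_k}(b)\le a_k\le\rho_k$. Finally, $\beta>0$ a.e. implies that $|\{\tau x>\beta\}|\to0$ as $\|x\|\to0$. Thus (14) shows that each radius is positive. □

**Proof of Theorem 8.** Take $\varepsilon=\gamma^{-1/(1+2\eta)}$ and $\sigma=-1$. Let $\beta=aB$ on the wells and $\beta=6a$ elsewhere. Modify $\beta$ on a set $Z$ of measure at most $\varepsilon^8$, around the jumps and the endpoints, so that it becomes smooth with compact support in $\Gamma_1$. We keep $-2a\le\beta\le6a$, and $\beta\ge0$ outside $[-\varepsilon,\varepsilon]$.

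If $u_0\le\beta$, then $\mathcal A_1=(\emptyset,\emptyset)$. If $u_0=0$, then $\mathcal A_1=(E,\emptyset)$ outside $Z$. In both cases Lemma 10 gives (12).

Next consider the field with second component zero and first component
$$-2a\min\Big\{1,\frac{\log^+(s_0/|s|)}{\log(s_0/\varepsilon)}\Big\}.$$
It lies below $\beta$ and has flux $O(a/L)$. Its $\mathbf H^{1/2}_{00}$ norm is $O(aL^{-1/2})$, as one sees by extending it radially after flattening the arc. Cancel the flux with a multiple of a fixed smooth field supported in $(s_0/2,s_0)$, where $\beta=6a$. This gives $v\in\mathcal U$ with $v\le\beta$ and $\|v\|_{\mathcal U}\le CaL^{-1/2}$. A solenoidal extension of $v$ provides an admissible initial guess in the ball.

For the fluid at rest, the implicit function theorem associates with $v$ a state of norm $O(aL^{-1/2})$. The optimal values of $(\mathcal P)$ and $(\mathcal P_\gamma)$ are therefore $O(a^2/L)$. All optimal states thus have norm $O(aL^{-1/2})$. The adjoint equation is coercive at such states and gives the same bound for the adjoint states. □

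**Remark 11** For the unsmoothed profiles we have $Z=\emptyset$, and the active sets are exactly periodic. With the active set frozen, (1) maps the ball $\|x\|\le a$ into itself with Lipschitz constant $Ca<1$. The iterates then converge to a periodic orbit of length three or four.

The failure is also stable under small errors. By (2) and the margin in Lemma 9, an error of norm at most $a\varepsilon^{5\eta}$ in an iterate changes the next active set, outside $Z$, on a set of measure at most $C\exp(-\varepsilon^{-2\eta}/C)\le\varepsilon^8$. The induction in Lemma 10 allows $Z$ to change from step to step. Hence, in the examples above, the iteration still fails to converge if such an error is made in every step.
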